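# How much does independence buy in nonlinear conjugate gradient?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow convergence of nonlinear conjugate gradient (CG) is commonly blamed on a loss of independence among the gradients. We ask how fast CG must converge when independence is not lost. Let the objective be strongly convex with condition number $\kappa$, and let $U$ be the matrix of normalized gradients. If $U$ is well conditioned, then every variant of CG with exact line search halves the residual in $O(\sqrt\kappa\ln\kappa)$ iterations. The logarithm cannot be removed for the Polak–Ribière and Hager–Zhang variants, even when the gradients are nearly orthogonal.

If only the largest singular value of $U$ is bounded, the sharp order for these variants is $\kappa^{2/3}$. This is also exactly what the second of Karimi and Vavasis's two independence tests guarantees without the first. Fletcher–Reeves behaves differently: a bound on the largest singular value already gives it the optimal order $\sqrt\kappa$.

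## 1. Conjugate gradient and independence

Hestenes and Stiefel [7] devised CG for convex quadratics. Fletcher and Reeves [3] and Polak and Ribière [14] carried it over to a general smooth function $f$. With $g_j=\nabla f(x_j)$, the variants share the form
$$d_0=-g_0,\qquad x_{j+1}=x_j+\alpha_jd_j,\qquad d_{j+1}=-g_{j+1}+\beta_jd_j, \tag{1}$$
and the two classical choices are
$$\beta_j^{FR}=\frac{\|g_{j+1}\|^2}{\|g_j\|^2},\qquad \beta_j^{PR}=\frac{\langle g_{j+1},g_{j+1}-g_j\rangle}{\|g_j\|^2}.$$
The variant PR+ uses $\max(\beta_j^{PR},0)$. Under exact line search the Hestenes–Stiefel (HS) and Hager–Zhang (HZ) formulas reduce to $\beta^{PR}_j$; see [5].

We assume that $f\in\mathcal F(l,L)$, meaning that $f$ is $l$-strongly convex with an $L$-Lipschitz gradient, and that $\kappa=L/l\ge2$. The minimizer is $x_*$. We write
$$v_j=f(x_j)-f(x_*),\qquad s_j=x_{j+1}-x_j,\qquad \Delta_j=v_j-v_{j+1}.$$

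Linear CG has mutually orthogonal gradients. An argument of Nemirovsky and Yudin [13] turns orthogonality into the optimal bound of $O(\sqrt\kappa\ln(1/\epsilon))$ iterations for relative accuracy $\epsilon$. Karimi and Vavasis [8] extracted from that argument two tests for nonlinear CG. They assume
$$\Delta_j\ge\|g_j\|^2/(2L), \tag{2}$$
put $\lambda_j=\sqrt{\Delta_j}/\|g_j\|$, and check on a block $I=\{a,\dots,a+m-1\}$ whether
$$\sum_{j\in I}\lambda_j\langle g_j,x_j-x_a\rangle<\frac{v_a-v_{a+m-1}}4\sum_{j\in I}\lambda_j, \tag{T1}$$
$$\Big\|\sum_{j\in I}\lambda_jg_j\Big\|^2\le\rho^2\sum_{j\in I}\lambda_j^2\|g_j\|^2. \tag{T2}$$
Here $\rho\ge1$ is a constant. If both tests pass and $m\ge8\rho\sqrt\kappa$, then $v_{a+m}\le v_a/2$ [8, Lemma 1]. The tests are run on *dyadic blocks*, for which $m$ is a power of two dividing $a$. "Loss of independence" is defined in [8] as the failure of either test.

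This definition invites a comparison with independence in the sense of linear algebra. For a run $x_0,\dots,x_N$ with $v_N>0$, let
$$u_j=g_j/\|g_j\|,\qquad U=[u_0,\dots,u_N].$$
The bound $\|U\|\le\rho$ on the spectral norm implies (T2) on every block, with any weights. Test (T1) involves iterates and function values, and has no such interpretation. We therefore ask: *if the gradients stay independent in the ordinary sense, must CG converge at the optimal rate?*

Define the *complexity* under a hypothesis as the largest $N$ for which some run satisfies the hypothesis and still has $v_N>\epsilon v_0$. The dimension, the function and the starting point are unrestricted. For exact line search, large $\kappa$ and $\epsilon\le1/16$, we prove that the complexity is $\ln(1/\epsilon)$ times the following.

| Hypothesis | FR | PR, PR+, HS, HZ |
|---|---|---|
| $\lVert U^TU-I\rVert\le\delta$, where $0\le\delta\le\frac12$ | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa\,(1+\delta\ln\kappa))$ |
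| $\mathrm{cond}(U)\le\chi$, for fixed $\chi>1$ | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa\ln\kappa)$ |
| $\lVert U\rVert\le\rho$, for fixed $\rho\ge4$ | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa^{2/3})$ |

No entry assumes (2). The upper bounds in the last column hold for every real sequence $\beta_j$. Sections 2 and 3 treat the first two entries of that column. Sections 4 and 5 treat the third, and show that (2) and (T2) without (T1) also give exactly $\kappa^{2/3}$. Section 6 treats FR.

Other work on this subject has mostly aimed at repairing CG or at exhibiting its failures. Hager and Zhang [6] detect and correct loss of orthogonality using limited memory. Karimi and Vavasis [9] obtain the optimal rate by switching to accelerated gradient steps. Slow examples for classical variants appear in [13] and in Das Gupta, Freund, Sun and Taylor [2]. Recently Kuruzov, Dorofeev and Gasnikov [10] proved a lower bound of order $\kappa\ln(1/\epsilon)$ for the plane-search form of CG. Their basic trajectory cycles through a few gradient directions, so it does lose independence. We know of no earlier bounds for nonlinear CG in terms of the singular values of $U$, apart from the orthogonal case.

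Our upper bounds start from the summation argument of [13, 8]. We add the dyadic decomposition of Rademacher [15] and Menchoff [12]. The example in Section 3 borrows from [12] and from Kwapień and Pełczyński [11] the fact that a Hilbert-type matrix is bounded while its triangular part is not. As in [2, 10], we build examples by prescribing a trajectory and applying the interpolation theorem of [16].

## 2. An analysis of well-conditioned gradients

We allow two line searches. The first is exact, so that $\langle g_{j+1},d_j\rangle=0$, and then we put $\theta=1$. In the second, $d_j$ is a descent direction, $\alpha_j>0$, and the Armijo condition $\Delta_j\ge-c_1\langle g_j,s_j\rangle$ holds with $0<c_1<1$. Then we put $\theta=1/c_1$. In both cases
$$\|g_{j+1}-g_j\|^2\le2\theta L\Delta_j,\qquad \|s_j\|^2\le2\theta\Delta_j/l. \tag{3}$$
To see this, let
$$D_{ij}=f(x_i)-f(x_j)-\langle g_j,x_i-x_j\rangle .$$
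It is standard that $D_{ij}$ is at least $\|g_i-g_j\|^2/(2L)$ and at least $l\|x_i-x_j\|^2/2$. An exact search gives $D_{j,j+1}=\Delta_j$, and the Armijo condition gives $D_{j+1,j}\le\Delta_j/c_1$.

Call $[a,b]$, with $0\le a<b\le N$, a *slow window* of length $m=b-a$ if $v_b>v_a/2$. Every subinterval of a slow window is slow. If all slow windows have length at most $M$, then $v_N>\epsilon v_0$ forces $N\le(M+1)\lceil\log_2(1/\epsilon)\rceil$. So it suffices to bound the length of a slow window. On such a window, convexity and strong convexity give
$$\langle g_j,x_j-x_*\rangle\ge v_j>v_a/2,\qquad \|x_j-x_*\|\le R:=\sqrt{2v_a/l}. \tag{4}$$

The first lemma is a form of the Rademacher–Menchoff inequality.

**Lemma 1.** *Let $E$ be a matrix with rows $E_0,\dots,E_{m-1}$. Suppose that each coordinate of the vector sequence $0,w_0,\dots,w_{m-1},w$ is nondecreasing or nonincreasing. Then*
$$\Big(\sum_{j}(E_jw_j)^2\Big)^{1/2}\le(1+\lceil\log_2m\rceil)\,\|E\|\,\|w\|.$$

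**Proof.** Let $P=\lceil\log_2m\rceil$, and let $[j]_p$ be the largest multiple of $2^p$ not exceeding $j$. Then
$$w_j=w_0+\sum_{p=0}^{P-1}\big(w_{[j]_p}-w_{[j]_{p+1}}\big). \tag{5}$$
Fix $p$ and cut the indices into blocks of length $2^{p+1}$. The $p$th difference vanishes on the left half of each block $B$, and equals a fixed vector $\xi_B$ on its right half. The $\xi_B$ are increments over disjoint ranges, so monotonicity gives $\sum_B\|\xi_B\|^2\le\|w\|^2$. Hence
$$\sum_j\big(E_j(w_{[j]_p}-w_{[j]_{p+1}})\big)^2\le\sum_B\|E\xi_B\|^2\le\|E\|^2\|w\|^2 .$$
Also $\|Ew_0\|\le\|E\|\|w\|$. The triangle inequality finishes the proof. ∎

The next lemma shows that the recurrence (1) supplies the required monotonicity.

**Lemma 2.** *Suppose that the line search is exact, or that all $\beta_j\ge0$. For $a<b$ there are vectors $w_a,\dots,w_{b-1},w\in\mathbb R^{N+1}$ with the following properties. Each coordinate of $0,w_a,\dots,w_{b-1},w$ is monotone, $w_j$ is supported on indices less than $j$, and*
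$$Uw=x_a-x_b,\qquad \langle u_j,Uw_j\rangle=\langle u_j,x_a-x_j\rangle .$$

**Proof.** Let $e_t$ denote the coordinate vectors. Define $z_0=\|g_0\|e_0$ and $z_t=\|g_t\|e_t+\beta_{t-1}z_{t-1}$, so that $d_t=-Uz_t$. Put $w=\sum_{t=a}^{b-1}\alpha_tz_t$. If all $\beta_t\ge0$, the $z_t$ are nonnegative and we take $w_j=\sum_{t=a}^{j-1}\alpha_tz_t$.

For an exact search, let $\Pi_j$ set to zero all coordinates with index at least $j$, and take $w_j=\Pi_jw$. Each coordinate then changes at most once. For $t<j$ we have $\Pi_jz_t=z_t$. For $t\ge j\ge1$ we have $\Pi_jz_t=\beta_{t-1}\cdots\beta_{j-1}z_{j-1}$. Thus $Uw_j$ differs from $x_a-x_j$ by a multiple of $d_{j-1}$, which is orthogonal to $u_j$. The case $j=0$ is trivial. ∎

**Theorem 1.** *Consider (1) with exact line search and arbitrary real $\beta_j$, or with an Armijo search and $\beta_j\ge0$. Suppose that the eigenvalues of $U^TU$ lie in $[\sigma^2,\rho^2]$ with $\sigma>0$, and let $\delta=\|U^TU-I\|$. Then the length $m$ of every slow window satisfies*
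$$m\le\frac{4\sqrt{\theta\kappa}}{\sigma}\Big(\rho+\frac{2\delta}{\sigma}\big(1+\lceil\log_2m\rceil\big)\Big). \tag{6}$$
*In particular, $m=O(\chi^2\sqrt{\theta\kappa}\,\ln(\chi\theta\kappa))$ with $\chi=\rho/\sigma$. If $\delta\le1/2$, then $m=O(\sqrt{\theta\kappa}\,(1+\delta\ln(\theta\kappa)))$.*

**Proof.** All sums run over $a\le j<b$. Since $\|g_{j+1}-g_j\|\ge\sigma\|g_j\|$, (3) gives $\sum\|g_j\|^2\le2\theta Lv_a/\sigma^2$. By the Cauchy–Schwarz inequality,
$$\Big(\sum\|g_j\|^{-2}\Big)^{1/2}\ge\frac{m\sigma}{\sqrt{2\theta Lv_a}}.$$
Put $E=U^TU-I$ and take the vectors of Lemma 2. Then $\|w\|\le2R/\sigma$. The $j$th coordinate of $w_j$ is zero, so $\langle u_j,Uw_j\rangle=E_jw_j$. By (4),
$$\frac{v_a}{2\|g_j\|}\le\langle u_j,x_a-x_*\rangle-E_jw_j .$$
Take Euclidean norms over $j$ and apply Lemma 1 to rows $a,\dots,b-1$ of $E$. This gives
$$\frac{v_a}2\cdot\frac{m\sigma}{\sqrt{2\theta Lv_a}}\le\rho R+(1+\lceil\log_2m\rceil)\,\delta\,\frac{2R}\sigma,$$
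which is (6). Since $\delta\le\rho^2$, (6) first yields $\ln m=O(\ln(\chi\theta\kappa))$ and then the bound in terms of $\chi$. For the last bound take $\sigma^2=1/2$ and $\rho^2=3/2$. ∎

**Remark.** The hypothesis can be localized. For $a\ge1$ the same proof works with $U$ replaced by $[-d_{a-1}/\|d_{a-1}\|,\,u_a,\dots,u_b]$. So a stall much longer than $\sqrt\kappa\ln\kappa$ iterations always comes with near dependence among these vectors.

## 3. Showing that the logarithm is necessary

Both of our examples are specified by data $(x_i,g_i,f_i)$. We define $D_{ij}$ as before, with $f_i$ in place of $f(x_i)$.

**Lemma 3.** *Let $L\ge2l>0$. Suppose that finitely many triples satisfy*
$$D_{ij}\ge l\|x_i-x_j\|^2+\|g_i-g_j\|^2/L\qquad\text{for all }i,j.$$
*Then some $f\in\mathcal F(l,L)$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i$.*

**Proof.** By [16, Theorem 4], such an $f$ exists if and only if, for all $i,j$,
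$$2\Big(1-\frac lL\Big)D_{ij}\ge l\|x_i-x_j\|^2+\frac{\|g_i-g_j\|^2}L-\frac{2l}L\langle g_i-g_j,x_i-x_j\rangle .$$
The last inner product equals $D_{ij}+D_{ji}\ge0$, and $2(1-l/L)\ge1$. ∎

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\kappa$, all $\delta\in[0,\frac12]$ and all $\epsilon\in(0,\frac12]$. For some $f\in\mathcal F(l,L)$ with $L/l=\kappa$, PR with exact line search has a run with*
$$\|U^TU-I\|\le\delta,\qquad v_N>\epsilon v_0,\qquad N\ge c\sqrt\kappa\,(1+\delta\ln\kappa)\ln(1/\epsilon).$$
*The run satisfies (2). All its $\beta_j$ are nonnegative, so it is also a run of PR+, HS and HZ.*

**Remark.** The run consists of short cycles, each with one long step followed by several short ones. Within a cycle the gradients are exactly orthogonal. Between cycles they have small correlations of the Hilbert type. These cancel in the spectral norm but add up in $\langle g_j,x_j-x_*\rangle$.

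**Proof.** For every $N$ there is a quadratic with Hessian spectrum in $[1,\kappa]$ on which linear CG attains the Chebyshev bound at step $N$ [4]. On it,
$$v_N/v_0\ge\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^{2N}$$
and $U^TU=I$. This settles the case $\delta<1/\ln\kappa$, so assume $\delta\ge1/\ln\kappa$.

*Parameters.* Put
$$H=\frac\delta{11},\qquad k=\Big\lfloor\frac{H\sqrt\kappa}{2^8\ln\kappa}\Big\rfloor,\qquad r=1-\frac1k .$$
Let $h_0=0$ and $h_\tau=-h_{-\tau}=1/(\tau+\sqrt k)$ for $\tau\ge1$. Put
$$\Lambda=h_1+\dots+h_k,\qquad p=\lfloor\Lambda^2\rfloor,\qquad A=16kp.$$
Uniformly in $\delta$, we have $\Lambda=\frac12\ln k+o(1)=(\frac14+o(1))\ln\kappa$. Hence, for large $\kappa$,
$$2\le p\le k,\qquad \frac{ph_1}\Lambda\le1,\qquad r^k\ge\frac14,\qquad \frac{2^{16}k^2p}{H^2}\le\kappa, \tag{7}$$
and $kp$ is at least a constant times $\delta\sqrt\kappa\ln\kappa$.

*The vectors.* Fix a large integer $M$. For $0\le i<M$ and $1\le t\le p$ we want orthonormal vectors $e_{i,t}$ and vectors $y_i$ of length $1/H$ such that

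- $\langle e_{i,t},y_{i'}\rangle=h_{i'-i}/\Lambda$, except that $\langle e_{i,p},y_{i+1}\rangle=r$;
- $\langle y_i,y_{i+1}\rangle=-\omega$, where $\omega=r+(p-1)h_1/\Lambda\le2$;
- $\langle y_i,y_{i'}\rangle=0$ when $|i-i'|\ge2$.

Let $I+E$ be the prescribed Gram matrix of the unit vectors $Hy_i$ and $e_{i,t}$. We show that $\|E\|\le\delta$. Then $I+E$ is positive definite, so the vectors exist.

For $0<\phi\le\pi$ we have $|\sum_{\tau=1}^Mh_\tau\sin\tau\phi|\le\pi+1$. Indeed, each term with $\tau\le\pi/\phi$ is at most $\phi$ in absolute value. By summation by parts, the remaining terms contribute at most $(\phi/\pi)/\sin(\phi/2)\le1$. The Toeplitz matrix $(h_{i'-i})$ therefore has norm at most $2(\pi+1)<9$.

It follows that the entries $Hh_{i'-i}/\Lambda$ contribute at most $9H\sqrt p/\Lambda\le9H$ to $\|E\|$. The exceptional entries change at most one position in each row and column, and add at most $H$. The entries $-\omega H^2$ add at most $4H^2\le H$. Thus $\|E\|\le11H=\delta$.

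*The trajectory.* Iteration $j=i(p+1)+t$, with $0\le t\le p$, belongs to cycle $i$. Put $z_{i,t}=y_i+e_{i,1}+\dots+e_{i,t}$ and define
$$\begin{array}{llll}
t=0\ \text{(long)}: & g_j=r^iH^2y_i, & s_j=-Ar^iy_i, & \Delta_j=pr^{2i};\\[2pt]
t\ge1\ \text{(short)}: & g_j=r^ie_{i,t}, & s_j=-2r^iz_{i,t}, & \Delta_j=r^{2i}.
\end{array}$$
Let $J=M(p+1)$. Set $x_0=0$ and $x_{j+1}=x_j+s_j$. Set $g_J=0$, $f_J=0$ and $f_j=f_{j+1}+\Delta_j$.

These data follow PR with $d_j=-\|g_j\|^2r^{-i}z_{i,t}$. At $t=0$ this formula reads $d_j=-g_j$. Within a cycle the gradients are orthogonal, so $g_{j+1}\perp d_j$ and $\beta_j^{PR}=\|g_{j+1}\|^2/\|g_j\|^2$, which propagates the formula. At the end of a cycle, the choice of $\omega$ gives $\langle y_{i+1},z_{i,p}\rangle=0$, so the line search is again exact. There we also have $\langle g_{j+1},g_j\rangle=r^{2i+2}H^2=\|g_{j+1}\|^2$, so $\beta_j^{PR}=0$.

*Convexity.* We claim that for $j<j'\le J$,
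$$\langle g_{j'},x_j-x_{j'}\rangle\le\tfrac12(f_j-f_{j'}),\qquad \langle g_j,x_j-x_{j'}\rangle\ge2(f_j-f_{j'}). \tag{8}$$

For the first inequality it suffices to show $\langle g_{j'},-s_j\rangle\le\Delta_j/2$ whenever $j<j'<J$. Let $i\le i'$ be the cycles of $j$ and $j'$. If $j'$ is short, the inner product is nonpositive because $h_{i-i'}\le0$. If $j'$ is long, then $i<i'$ and $\langle y_{i'},y_i\rangle\le0$. The numbers $\langle y_{i'},e_{i,t}\rangle$ are positive with sum at most $2$. So the inner product is at most $4H^2r^{2i}\le\Delta_j/2$.

For the second inequality we add up $\langle g_j,-s_\nu\rangle$ over $j\le\nu<j'$. Suppose first that $j$ is short. Each step in its own cycle $i$ contributes exactly $2\Delta_\nu$, and all later steps contribute nonnegative amounts. Suppose the sum meets $q$ later cycles, and let $q'=\min(q,k)$. Since $r\ge h_1/\Lambda$ and $h_\tau$ decreases for $\tau\ge1$, their long steps contribute at least
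$$Ar^{2i}\sum_{\tau=1}^{q'}r^\tau\frac{h_\tau}\Lambda\ge Ar^{2i}\frac{q'}{4k}=4pq'r^{2i}.$$
The decrease in those cycles is at most $2pr^{2i}\sum_{\tau=1}^qr^{2\tau}\le2pq'r^{2i}$, as required.

Now suppose that $j$ is long. Its own step contributes $Ar^{2i}$, and the rest of its cycle contributes positive amounts. In the later steps, the total coefficient of $y_{i+1}$ is at most $(A+2p)r^{i+1}$, and that of $e_{i+\tau,t}$ is at most $2pr^{i+\tau}$. By (7), these subtract at most
$$H^2r^{2i}\big(2(A+2p)+2pk\big)\le3AH^2r^{2i}\le Ar^{2i}/2 .$$
At least $8kpr^{2i}$ remains, whereas $f_j\le2kpr^{2i}$. This proves (8). Consequently $D_{jj'}$ and $D_{j'j}$ are both at least $(f_j-f_{j'})/2$.

*The constants $l$ and $L$.* If $j<j'$ and $j$ is in cycle $i$, then
$$\|g_j-g_{j'}\|^2\le4r^{2i}\le4(f_j-f_{j'}).$$
Next, every step in a cycle $i$ satisfies $\|s_\nu\|\le16k\Delta_\nu/(Hr^i)$. For each cycle $i$, let $\xi_i$ and $S_i$ be the sums of $s_\nu$ and $\Delta_\nu$ over its indices in $[j,j')$. Since $S_i\le2pr^{2i}$, we get $\|\xi_i\|^2\le2^9k^2pS_i/H^2$. The vectors within a cycle are orthogonal and $\|I+E\|\le2$, so
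$$\|x_j-x_{j'}\|^2\le2\sum_i\|\xi_i\|^2\le\frac{2^{10}k^2p}{H^2}(f_j-f_{j'})\le\frac\kappa{64}(f_j-f_{j'}).$$
Lemma 3 now applies with $L=16$ and $l=16/\kappa$. The resulting function has minimizer $x_J$. Exact line searches on it are unique, so PR generates the prescribed trajectory. Condition (2) holds because $\Delta_j\ge\|g_j\|^2$.

*The rate.* Take $i=\lfloor k\ln(1/\epsilon)/3\rfloor$ and $N=i(p+1)$. As $M\to\infty$, the ratio $v_N/v_0$ tends to $r^{2i}\ge16^{-i/k}>\epsilon$. Any sufficiently large $M$ gives the theorem. ∎

In this run each $u_j$ is at distance at least $\sqrt{1-\delta}$ from the span of all the other gradients. Test (T2) passes on every block with $\rho=\sqrt{1+\delta}$. Hence, for every fixed $\rho>1$, the optimal rate does not follow from (2) and (T2) alone.

## 4. Dropping the first test

We now discard the lower bound on the singular values. An upper bound by itself already implies an averaged form of (2).

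**Lemma 4.** *Suppose that (3) holds, $\|U\|\le\rho$ and $b-a\ge\lceil2\rho^2\rceil$. Then $\sum_{j=a}^{b-1}\|g_j\|^2\le36\,\theta\rho^4Lv_a$.*

**Proof.** Let $k=\lceil2\rho^2\rceil\le3\rho^2$. For a set $I$ of $k$ consecutive indices in $[a,b)$,
$$k\sum_{j\in I}\|g_j\|^2=\Big\|\sum_{j\in I}g_j\Big\|^2+\sum_{\substack{i,j\in I\\ i<j}}\|g_i-g_j\|^2\le\frac k2\sum_{j\in I}\|g_j\|^2+\frac{k^3}2\sum_{j\in I}\|g_{j+1}-g_j\|^2 .$$
By (3), $\sum_I\|g_j\|^2\le2\theta Lk^2\sum_I\Delta_j$. Cover $[a,b)$ by such sets, using each index at most twice, and add. ∎

**Lemma 5.** *Suppose that (3) holds, and let $[a,a+m]$ be a slow window with $m=2^P$. Let $\mu_j\ge0$ be weights such that (T2), with $\mu_j$ in place of $\lambda_j$, holds on $\{a,\dots,a+m-1\}$ and on all blocks obtained from it by repeated halving. Put $S=\sum\mu_j^2\|g_j\|^2$. Then*
$$\sum\mu_j\le20\rho\,(\theta m)^{1/4}\sqrt{2S/(lv_a)},$$
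*where both sums run over $a\le j<a+m$.*

**Proof.** Decompose $x_j-x_a$ as in (5). For a block $B$ of length $2^{p+1}$, let $\xi_B$ be the sum of the $s_j$ over its left half. Let $q_B$ be the sum of the $\mu_jg_j$ over its right half. Let $V_p^2=\sum_B\|\xi_B\|^2$, summed over the blocks of this length. By (4) and the Cauchy–Schwarz inequality,
$$\frac{v_a}2\sum\mu_j\le\Big\langle\sum\mu_jg_j,\,x_a-x_*\Big\rangle+\sum_{p<P}\sum_B\langle q_B,\xi_B\rangle\le\rho\sqrt S\Big(R+\sum_{p<P}V_p\Big).$$

There are two bounds on $V_p$. By (3), $V_p^2\le2^p\sum\|s_j\|^2\le2^p\theta R^2$. By (4), $\|\xi_B\|\le2R$, so $V_p^2\le2mR^2/2^p$. The resulting bounds on $V_p$ are geometric in $p$, one increasing and one decreasing, and they cross at the value $(2\theta m)^{1/4}R$. Hence $\sum V_p\le7(2\theta m)^{1/4}R$, and $R+\sum V_p\le10(\theta m)^{1/4}R$. ∎

**Theorem 3.** *Consider any run satisfying (3).*

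*(i) If (2) holds and (T2) holds on every dyadic block, then every slow window has length $O(\theta^{1/3}(\rho^2\kappa)^{2/3})$.*

*(ii) If $\|U\|\le\rho$, then every slow window has length $O(\theta\rho^4\kappa^{2/3})$.*

**Proof.** A slow window contains a dyadic block whose length $m$ is at least a quarter of its own. We apply Lemma 5 to that block.

For (i), take $\mu_j=\lambda_j$. Then $S\le v_a$ and $\mu_j\ge(2L)^{-1/2}$, so $m\le40\rho(\theta m)^{1/4}\sqrt\kappa$.

For (ii), we may assume $m\ge\lceil2\rho^2\rceil$. Take $\mu_j=1$ and bound $S$ by Lemma 4. This gives $m\le170\rho^3(\theta m)^{1/4}\sqrt{\theta\kappa}$.

In each case, solving for $m$ gives the claim. ∎

## 5. Showing that the exponent 2/3 is attained

**Theorem 4.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\kappa$ and all $\epsilon\in(0,\frac1{16}]$. For some $f\in\mathcal F(l,L)$ with $L/l=\kappa$, PR with exact line search has a run with*
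$$\|U\|\le4,\qquad v_N>\epsilon v_0,\qquad N\ge c\,\kappa^{2/3}\ln(1/\epsilon).$$
*The run satisfies (2), and all its $\beta_j$ are positive.*

**Remark.** The run passes (T2) with $\rho=4$ on every block. So both parts of Theorem 3 are sharp in $\kappa$.

**Proof.** Put $k=(\kappa/19200)^{1/3}$ and $N=\lfloor k^2\ln(1/\epsilon)/6\rfloor$. All $o(1)$ terms refer to $k\to\infty$ and do not depend on the iteration index. Let $\beta=1-1/k$, and let $\alpha$ be the smaller root of
$$(1-\alpha)(1-k\alpha)=\beta^2 .$$
Then $k^2\alpha=2+o(1)$. Put $r=\sqrt{1-\alpha}$, $n_j=r^{2(j-1)}$ and $\gamma^2=k^2\alpha/(1-k\alpha)=2+o(1)$.

*The trajectory.* Take orthonormal vectors $e,e_0,\dots,e_N$. Set
$$x_0=e+\gamma e_0,\qquad g_0=\gamma e_0,\qquad g_j=x_j+\sqrt{(k-1)n_j}\;e_j\quad(j\ge1).$$
Run (1) with $\alpha_0=1$ and $\beta_0=k/\gamma^2$, and with $\alpha_j=\alpha$ and $\beta_j=\beta$ for $j\ge1$. Thus $x_1=e$. For $j\ge1$, the vector $e_j$ is orthogonal to $x_0,\dots,x_j$ and to all earlier gradients and directions. We claim that
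$$\|x_j\|^2=n_j,\qquad \|g_j\|^2=kn_j,\qquad \langle x_j,d_{j-1}\rangle=0,\qquad \|d_j\|^2=n_j/\alpha\qquad(j\ge1).$$
For $j=1$ this follows from $k+k^2/\gamma^2=1/\alpha$. If it holds for $j$, then $\langle x_j,d_j\rangle=-n_j$, which gives $\langle x_{j+1},d_j\rangle=0$ and $\|x_{j+1}\|^2=n_{j+1}$. Then $\|g_{j+1}\|^2=kn_{j+1}$ and $\|d_{j+1}\|^2=kn_{j+1}+\beta^2n_j/\alpha=n_{j+1}/\alpha$.

In particular, $g_{j+1}\perp d_j$ for all $j$. Since $g_1\perp g_0$, we have $\beta_0^{PR}=k/\gamma^2$. For $j\ge1$ we have $\langle g_{j+1},g_j\rangle=\langle x_{j+1},g_j\rangle=(1-k\alpha)n_j$, so $\beta_j^{PR}=\beta$. The data therefore follow PR with exact line search.

*Correlations.* Let $j\ge1$, and let $w$ be orthogonal to $e_{j+1},e_{j+2},\dots$. Then $Y_t=\langle w,x_{j+t}\rangle$ obeys
$$Y_{t+1}=(1+\beta-\alpha)Y_t-\beta Y_{t-1}\qquad(t\ge1).$$
Let $K_t$ be the solution with $K_0=0$ and $K_1=1$. Let $P_t=K_{t+1}-\beta K_t$, so that $P_0=1$ and $P_t=P_{t-1}-\alpha K_t$. Comparing initial values gives
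$$\langle x_j,x_{j+t}\rangle=n_jP_t,\qquad \langle g_j-x_j,x_{j+t}\rangle=-\alpha(k-1)n_jK_t,\qquad \langle g_0,x_{1+t}\rangle=-\alpha kK_t .$$
Put $Q_t=\|x_{j+t}-x_j\|^2/n_j=1+r^{2t}-2P_t$. We claim that for all $t\ge0$,
$$Q_t\ge1-r^{2t},\qquad \alpha kK_t\ge-\min(0.5\,r^{2t},\ 0.4\,Q_t). \tag{9}$$

The characteristic roots of the recurrence are $\zeta$ and $\bar\zeta$, where
$$\zeta=\sqrt\beta\,\exp(\mathrm i\phi)=1+\frac{-1+\mathrm i\sqrt7+o(1)}{2k},\qquad k\phi\to\frac{\sqrt7}2 .$$
We have $K_t=\operatorname{Im}(\zeta^t)/\operatorname{Im}\zeta$ and $P_t=\operatorname{Im}(\zeta^t(\zeta-\beta))/\operatorname{Im}\zeta$. Since $\sqrt{8/7}<1.1$ and $4/\sqrt7<1.52$,
$$|P_t|\le1.1\,\beta^{t/2},\qquad \alpha k|K_t|\le1.52\,\beta^{t/2}. \tag{10}$$

Suppose $t\phi>\pi$. Then $(\sqrt\beta/r^2)^t\le\exp(-\pi/\sqrt7)+o(1)<0.31$. So $|P_t|\le0.35r^{2t}$ and $\alpha k|K_t|\le0.5r^{2t}$. Thus $Q_t\ge1+0.3r^{2t}\ge1.3r^{2t}$, and (9) follows.

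Suppose $t\phi\le\pi$. Then $K_0,\dots,K_t\ge0$, so we need only show $P_t\le r^{2t}$. Since $r^{2t}=1-o(1)$ in this range, we may assume $P_t\ge1/2$. Then $P_\nu\ge1/2$ for all $\nu\le t$. Induction using $K_{\nu+1}=\beta K_\nu+P_\nu$ gives $K_1,\dots,K_t\ge1$. Hence $P_t\le1-\alpha t\le r^{2t}$, which completes the proof of (9).

*Interpolation.* Put $f_j=\frac12\|x_j\|^2+\psi_j$, where $\psi_0=1/4$ and $\psi_j=n_j/20$ for $j\ge1$. Add the triple $(x_*,g_*,f_*)=(0,0,0)$, with $\psi_*=0$. Then
$$D_{ij}=\tfrac12\|x_i-x_j\|^2+\psi_i-\psi_j-\langle g_j-x_j,x_i-x_j\rangle .$$
We check that $D_{ij}\ge\|x_i-x_j\|^2/40$ for all distinct $i,j$.

- If $j=*$, or if $0\le i<j$, the last term vanishes and $\psi_i\ge\psi_j$.
- If $j\ge1$ and $i=*$, then $D_{ij}=0.45\,n_j$.
- If $j\ge1$ and $i=j+t$, then (9) gives $D_{ij}/n_j=\frac12Q_t-\frac1{20}(1-r^{2t})+\alpha(k-1)K_t\ge Q_t/20$.
- If $j=0$, then $D_{*0}=\gamma^2/2-3/4\ge1/5$, and (9) gives $D_{1+t,0}=D_{*0}+0.55r^{2t}+\alpha kK_t\ge1/5$. In both cases $\|x_i-x_0\|^2\le(1+\sqrt3+o(1))^2\le8$.

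Next, $\|g_i-g_j\|^2\le3k^3\|x_i-x_j\|^2$ for all pairs. Indeed, if $j\ge1$ and $i$ is a later index or $*$, then $\|g_i-g_j\|^2\le4kn_j$, while $\|x_i-x_j\|^2\ge\alpha n_j$ by (9). For $j=0$ the corresponding bounds are $4k$ and $1/2$.

Lemma 3 applies with $l=1/80$ and $L=240k^3$, whose ratio is $\kappa$. Condition (2) holds because $\Delta_0\ge1$ and $\Delta_j=0.55\,\alpha n_j$ for $j\ge1$.

*The rate and the norm of $U$.* Since $f_0=7/4+o(1)$ and $f_N=0.55\,n_N$,
$$v_N/v_0>\tfrac14(1-\alpha)^N\ge\tfrac14\exp(-3N/k^2)\ge\tfrac14\sqrt\epsilon\ge\epsilon .$$
Finally, $U=[e_0,\sqrt\beta e_1,\dots,\sqrt\beta e_N]+k^{-1/2}X$, where $X$ has columns $0$ and $x_j/\|x_j\|$ for $j\ge1$. The nonzero entries of $X^TX$ are $P_t/r^t$ at distance $t$ from the diagonal. By (10), its absolute row sums are at most $2.2/(1-\sqrt\beta/r)=(4.4+o(1))k\le9k$. Hence $\|U\|\le4$. ∎

## 6. Remarks on Fletcher–Reeves

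In both examples PR discards its old direction, abruptly in Section 3 and gradually in Section 5. FR keeps all past gradients in its direction. A bound on $\|U\|$ then limits how fast that direction can turn, and this turns out to replace (T1).

**Theorem 5.** *Consider FR without restarts. Let the line search be exact, or let it satisfy the Armijo condition and the strong Wolfe condition $|\langle g_{j+1},d_j\rangle|\le\frac15|\langle g_j,d_j\rangle|$. If $\|U\|\le\rho$, then every slow window has length at most $123\rho^4\sqrt{\theta\kappa}$. If (2) also holds, the length is at most $29\rho^2\sqrt\kappa$.*

**Proof.** Put
$$\mu_j=\|g_j\|^{-2},\qquad q_j=\sum_{t\le j}\mu_tg_t,\qquad T_j=\sum_{t\le j}\mu_t,$$
with $q_{-1}=0$ and $T_{-1}=0$. The FR formula gives $d_j=-\|g_j\|^2q_j$. The hypothesis on $U$ gives
$$\|q_j-q_t\|\le\rho\sqrt{T_j-T_t}\qquad(-1\le t\le j). \tag{11}$$
As in Al-Baali [1], the numbers $\gamma_j=\langle g_j,q_{j-1}\rangle$ satisfy $\gamma_0=0$ and $|\gamma_{j+1}|\le|1+\gamma_j|/5$, so $|\gamma_j|\le1/4$. Since $\|q_j\|^2=\|q_{j-1}\|^2+\mu_j(1+2\gamma_j)$, we have $\|q_j\|^2\ge T_j/2$.

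We prove by induction on $j$ that
$$lT_jv_j\le B:=210\rho^4. \tag{12}$$
Let $\eta=1/(8\rho^2)$, and let $i$ be the least index with $T_i\ge(1-\eta)T_j$. Then $S:=T_j-T_{i-1}>\eta T_j$. If $i=j$, the inequality $\|g_j\|^2\ge2lv_j$ gives $lT_jv_j\le l\mu_jv_j/\eta\le4\rho^2$. This covers $j=0$.

Suppose $i<j$. For $i\le t\le j$, (11) gives $\|q_j-q_t\|\le\sqrt{T_j/8}\le\|q_j\|/2$. So each of $s_i,\dots,s_{j-1}$ makes an angle of at most $\pi/6$ with $-q_j$. With $R_i=\sqrt{2v_i/l}$, it follows that
$$\sum_{t=i}^{j-1}\|s_t\|\le\frac2{\sqrt3}\|x_j-x_i\|\le\frac4{\sqrt3}R_i .$$
Convexity, summation by parts and (11) now give
$$\begin{aligned}
Sv_j\le\sum_{t=i}^j\mu_t\langle g_t,x_t-x_*\rangle&=\langle q_j-q_{i-1},x_i-x_*\rangle+\sum_{t=i}^{j-1}\langle q_j-q_t,s_t\rangle\\
&\le\rho\sqrt S\,\big(1+4/\sqrt3\big)R_i .
\end{aligned}$$
Hence $\eta T_jv_j^2\le22\rho^2v_i/l$. By the induction hypothesis, $v_i\le B/(lT_i)\le8B/(7lT_j)$. Therefore $(lT_jv_j)^2\le202\rho^4B\le B^2$, which proves (12).

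On a slow window $[a,b]$, the Cauchy–Schwarz inequality and (12) give
$$m^2\le T_b\sum_{j=a}^{b-1}\|g_j\|^2\le\frac{2B}{lv_a}\sum_{j=a}^{b-1}\|g_j\|^2 .$$
We may assume $m\ge\lceil2\rho^2\rceil$, and then Lemma 4 gives the first claim. Under (2) the sum is at most $2Lv_a$, which gives the second. ∎

The matching lower bounds in the FR column of the table come from the quadratics used at the start of the proof of Theorem 2.

## 7. Conclusion

We have determined what independence of the gradients guarantees for the main variants of nonlinear CG with exact line search. A well-conditioned gradient matrix gives every variant the optimal rate up to one logarithm. For PR, PR+, HS and HZ that logarithm is present. The first test of Karimi and Vavasis is therefore not redundant, and removing it changes their guarantee from $\sqrt\kappa$ to exactly $\kappa^{2/3}$. For FR, a bound on the norm of the gradient matrix gives the optimal rate without that test, without restarts and without subspace optimization.

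Three questions remain open. First, our lower bounds use exact line searches whose steps violate the Armijo condition for any fixed $c_1$ once $\kappa$ is large. We do not know whether Theorems 1 and 3 are sharp for a Wolfe search. Second, Theorem 4 has $\rho=4$. For fixed $\rho$ close to $1$, our results only place the complexity of PR between $\sqrt\kappa\ln\kappa$ and $\kappa^{2/3}$ times $\ln(1/\epsilon)$. Third, we have not determined the best dependence on $\rho$ and $\chi$ when these grow with $\kappa$.

## References

[1] M. Al-Baali. Descent property and global convergence of the Fletcher–Reeves method with inexact line search. *IMA J. Numer. Anal.* 5, 1985.

[2] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

[3] R. Fletcher and C. M. Reeves. Function minimization by conjugate gradients. *Comput. J.* 7, 1964.

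[4] A. Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33, 1979.

[5] W. W. Hager and H. Zhang. A survey of nonlinear conjugate gradient methods. *Pacific J. Optim.* 2, 2006.

[6] W. W. Hager and H. Zhang. The limited memory conjugate gradient method. *SIAM J. Optim.* 23, 2013.

[7] M. R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *J. Res. Nat. Bur. Standards* 49, 1952.

[8] S. Karimi and S. Vavasis. Detecting and correcting the loss of independence in nonlinear conjugate gradient. arXiv:1202.1479.

[9] S. Karimi and S. Vavasis. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.

[10] I. Kuruzov, I. Dorofeev and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727.

[11] S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.

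[12] D. Menchoff. Sur les séries de fonctions orthogonales. *Fund. Math.* 4, 1923.

[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[14] E. Polak and G. Ribière. Note sur la convergence de méthodes de directions conjuguées. *Rev. Française Informat. Recherche Opérationnelle* 3, 1969.

[15] H. Rademacher. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Math. Ann.* 87, 1922.

[16] A. B. Taylor, J. M. Hendrickx and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
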